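# Reading the lattice from both sides: efficient distributional learning with kernels of any size

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional lattice grammar compares concepts through their sets of strings. Concepts can equally be compared through their sets of contexts, and we ask what grammar results if this is done instead. The answer is a formalism, parsable in polynomial time, that simulates every context-free grammar whose nonterminals are generated by sets of exemplars, however large the sets. Combining the two comparisons gives a learner with polynomial update time for a class that properly contains both the distributional lattice languages and the context-free languages with the finite kernel property. The symmetry has a limit, which we determine. If the stored contexts merely refute every false rule, then a string of length $n$ can be parsed with $\log_2 n+O(1)$ as the exponent of the number of exemplars. Under the Strong Exponential Time Hypothesis, the coefficient of $\log_2 n$ cannot be lowered.

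## 1 Introduction

A distributional learner has two ways of naming a syntactic category. It can list some contexts, and take the strings that fit all of them. Or it can list some strings, called a kernel, and take the strings that may appear wherever all of these appear. Yoshinaka (2011) calls these the *dual* and *primal* approaches. In either case a name may need several items, so $N$ items offer $2^N$ names.

The usual response is to bound the size of a name by a constant $k$ and to write out $N^{O(k)}$ rules. This is done for context-free grammars by Yoshinaka (2011), and by Yoshinaka (2012), who allows both kinds of name in one grammar. Kanazawa and Yoshinaka (2017) determine which grammars the primal and dual learners reach. Yoshinaka (2019) carries the dual approach over to conjunctive grammars, again for each fixed $k$. In another direction, which we do not pursue, Kanazawa and Yoshinaka (2021; 2023) enrich the dual names with negation and regular operations.

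On the dual side no bound is needed. The distributional lattice grammars (DLGs) of Clark (2010), which develop work of Clark et al. (2008) and Clark (2009), never list their categories. They store a table of strings and contexts, and the parser works with all sets of contexts at once. We know of nothing comparable on the primal side.

Yet the lattice on which DLGs are built is symmetric. One concept lies below another when it has fewer strings, or equivalently when it has more contexts. We will see that the DLG parser can be written entirely in terms of the first comparison. *What does the same table generate if the parser uses the second?*

Section 3 defines the resulting *mirror grammars*, and *two-sided grammars* which use both comparisons. Section 4 analyses their search space, following the plan of Clark (2010). Section 5 shows that they cover DLGs, kernels of any size, mixtures of the two kinds of name, and more. Sections 6 and 7 give a learner whose update time is a single polynomial, independent of $k$. Section 8 asks how many contexts a mirror grammar needs, and gives conditionally tight bounds on the cost of parsing with fewer.

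## 2 Basic definitions

We largely keep the notation of Clark (2010). The alphabet is $\Sigma$ and the empty string is $\lambda$. A context is a pair of strings $f=(l,r)$, and $f\odot u=lur$. For a set of strings $W$, $Sub(W)$ and $Con(W)$ are the substrings and the contexts that occur in its members. Logarithms are to base 2.

Fix a language $L$. A context $f$ *accepts* $u$ if $f\odot u\in L$, and it accepts a set if it accepts every member. We write $C_L(u)$ for the set of contexts accepting $u$.

A set of strings $X$ is *closed* if, for some set of contexts $C$, it consists of the strings accepted by all members of $C$. We then call $C$ a *context set* for $X$. In particular $L$ is closed. The least closed superset of $S$ is $\mathrm{cl}(S)$, the set of strings accepted by every context that accepts $S$. We call $S$ a *kernel* for $\mathrm{cl}(S)$.

If $X$ is closed then so is $\{z: lzr\in X\}$. Hence for closed $X$,

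$$lSr\subseteq X \quad\text{implies}\quad l\,\mathrm{cl}(S)\,r\subseteq X. \tag{1}$$

Two applications give $\mathrm{cl}(S_1)\,\mathrm{cl}(S_2)\subseteq \mathrm{cl}(S_1S_2)$.

An *interpretation* in $L$ of a context-free grammar (CFG) assigns a closed set $X_A$ to each nonterminal $A$, subject to two conditions. For each rule $A\to\alpha$, substituting these sets into $\alpha$ gives a subset of $X_A$. For each initial nonterminal $A$, of which there may be several, $X_A\subseteq L$.

We say that $L$ has the *finite kernel property* if some CFG for $L$ has an interpretation in which every $X_A$ has a finite kernel. This is the "very weak" form of Kanazawa and Yoshinaka (2017), the most inclusive of their three, with no bound on kernel size.

## 3 Two-sided lattice grammars

A *table* for $L$ is a triple $\langle K,D,F\rangle$. Here $K\supseteq\Sigma\cup\{\lambda\}$ is a set of exemplars, $F$ is a set of contexts containing $(\lambda,\lambda)$, and $D=L\cap(F\odot KK)$. Tables are finite unless we say otherwise. For $S\subseteq K$ and $C\subseteq F$, the polar maps are

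$$S'=\{f\in F: f\odot S\subseteq D\},\qquad C'=\{x\in K: C\odot x\subseteq D\}.$$

**Definition 1.** A *test* is a relation $C\sqsubseteq S$, between sets $C\subseteq F$ and $S\subseteq K$, that is preserved when $C$ or $S$ is enlarged. A *grammar* $G$ is a table together with a test. We put

$$Y(f,x)=\{y\in K: f\odot xy\in D\},\qquad T(f,C)=\{x\in K: C\sqsubseteq Y(f,x)\},$$

$$C_1\bullet C_2=\{f\in F: C_1\sqsubseteq T(f,C_2)\}.$$

For $|w|\le1$ let $\phi(w)=\{w\}'$. For longer strings let

$$\phi(w)=\bigcup_{u,v\in\Sigma^+:\,uv=w}\phi(u)\bullet\phi(v).$$

The language of $G$ is $L(G)=\{w:\phi(w)\sqsubseteq K\cap D\}$.

The set $\phi(w)$ holds the contexts predicted to accept $w$. The statement $C\sqsubseteq S$ is a guess that any string with the contexts $C$ belongs to $\mathrm{cl}(S)$. The product applies this guess to one argument at a time, much as the product of Arens (1951) does for bilinear maps. It is monotone in both arguments.

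The *extent test* is $C'\subseteq S$, and it gives exactly the DLG of the table. Indeed, $C_1\bullet C_2$ is then the set of contexts in $F$ accepting $C_1'C_2'$, and the polar map turns unions into intersections. By induction, $\phi(w)'$ is the string set of the concept that Clark's parser assigns to $w$, and the acceptance conditions agree.

The *intent test* is $S'\subseteq C$, and we call the resulting grammar the *mirror grammar* of the table. When $C=C''$ and $S=S''$, both tests say that $\langle C',C\rangle\le\langle S,S'\rangle$. They give different grammars because the sets met in parsing need not be of this form.

**Example 1.** Suppose that a letter $q$ is accepted wherever the letters $p_1$ and $p_2$ both are, rather like a coordination of unlike categories (Sag et al., 1985). In the mirror grammar, $\phi(q)\sqsubseteq\{p_1,p_2\}$. So $f\in\phi(qv)$ as soon as $\phi(v)\sqsubseteq Y(f,p_1)$ and $\phi(v)\sqsubseteq Y(f,p_2)$. These two facts may come from unrelated bracketings of $v$. This is how the formalism goes beyond context-free power.

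The extent test is reliable when $K$ is large relative to $F$, and the intent test when $F$ is large relative to $K$. To use both, we separate the items that name categories from those that only check them.

**Definition 2.** A *two-sided lattice grammar* (TLG) $\langle K_0,K,D,F,F_0\rangle$ is a table with *anchors* $K_0$ and $F_0$, where $\Sigma\cup\{\lambda\}\subseteq K_0\subseteq K$ and $(\lambda,\lambda)\in F_0\subseteq F$. Its test is

$$C\sqsubseteq S\quad\text{iff}\quad (C\cap F_0)'\subseteq S\ \text{ or }\ (S\cap K_0)'\subseteq C.$$

Each of our three tests takes $O(|K||F|)$ table lookups, and a product takes $O(|K||F|)$ tests. A CKY chart therefore decides whether $w\in L(G)$ in $O(|K|^2|F|^2|w|^3)$ steps.

## 4 Search

We first see how the language moves when the anchors or the table grow. Infinite tables are allowed in the next two lemmas.

**Lemma 1.** *Let $G$ and $\hat G$ be grammars on tables for $L$, with $K\subseteq\hat K$ and $F\subseteq\hat F$. Suppose that whenever $C\sqsubseteq S$ in $\hat G$, we have $C\cap F\sqsubseteq S\cap K$ in $G$. Then $L(\hat G)\subseteq L(G)$.*

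*Proof.* We show by induction that $\hat\phi(w)\cap F\subseteq\phi(w)$. For $|w|\le1$ the two sides are equal.

Otherwise let $f\in F\cap\hat\phi(w)$. For some split $w=uv$ we have $\hat\phi(u)\sqsubseteq\hat T$ in $\hat G$, where $\hat T=\hat T(f,\hat\phi(v))$. For $x\in\hat T\cap K$, the assumption and the inductive hypothesis give $\phi(v)\sqsubseteq\hat Y(f,x)\cap K=Y(f,x)$. Hence $\hat T\cap K\subseteq T(f,\phi(v))$. They also give $\phi(u)\sqsubseteq\hat T\cap K$. So $f\in\phi(w)$.

Finally, $\hat\phi(w)\sqsubseteq\hat K\cap L$ in $\hat G$ now implies $\phi(w)\sqsubseteq K\cap L$ in $G$. $\square$

**Lemma 2.** *On a fixed table, enlarging the anchors of a TLG can only enlarge its language. With fixed anchors, enlarging the table can only shrink its language.*

*Proof.* Larger anchors make $(C\cap F_0)'$ and $(S\cap K_0)'$ smaller, so Lemma 1 gives the first claim. For the second, suppose that $C\sqsubseteq S$ on the larger table. If the first clause of Definition 2 holds, intersect both of its sides with $K$. If the second holds, intersect both sides with $F$. Either way $C\cap F\sqsubseteq S\cap K$ on the smaller table, and Lemma 1 applies. $\square$

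The *full table* consists of all strings and all contexts. For finite anchors, we write $\phi_\infty$ for the map of the TLG on the full table, and $L_\infty(K_0,F_0)$ for its language. This limit is reached at a finite stage.

**Lemma 3.** *For any $L$ and finite anchors, there is a finite table such that the TLG on it, and on every larger table, defines $L_\infty(K_0,F_0)$.*

*Proof.* On the full table, whether $C\sqsubseteq S$ depends on $C$ only through $C\cap F_0$ and $\{U\subseteq K_0:U'\subseteq C\}$. There are thus finitely many distinct products, and so the set $\mathcal V$ of values of $\phi_\infty$ is finite.

Choose a finite $F\supseteq F_0$ that contains a member of $U'\setminus C$ whenever $C\in\mathcal V$, $U\subseteq K_0$ and this difference is nonempty.

If $C\in\mathcal V$ and $C\not\sqsubseteq S$ on the full table, call any string in $(C\cap F_0)'\setminus S$ a *witness*. On a table with the contexts $F$ whose exemplars $K$ include this witness, we have:

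> $(\dagger)$ $C\cap F\not\sqsubseteq S_1$ for each $S_1\subseteq K$ that omits the witness and has $S_1\cap K_0\subseteq S$.

The witness defeats the first clause of the test, and the choice of $F$ defeats the second.

Now form a finite $K$ by adding the following strings to $K_0$:

* for each $C\in\mathcal V$ with $C\not\sqsubseteq L$, a witness;
* for all $C_1,C_2\in\mathcal V$ and $f\in F\setminus(C_1\bullet C_2)$, a witness $x_0$ for $C_1\not\sqsubseteq T(f,C_2)$, together with a witness for $C_2\not\sqsubseteq Y(f,x)$ for each $x\in(K_0\cup\{x_0\})\setminus T(f,C_2)$.

Take $C_1,C_2,f$ as in the second item. By $(\dagger)$, the set $T(f,C_2\cap F)$ of the finite table omits every $x$ listed there, including $x_0$. By $(\dagger)$ again, $f\notin(C_1\cap F)\bullet(C_2\cap F)$ on the finite table.

Induction now gives $\phi(w)\subseteq\phi_\infty(w)$ for all $w$. The first item then gives $L(G)\subseteq L_\infty(K_0,F_0)$. By Lemma 2, equality holds on this table and on all larger ones. $\square$

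**Lemma 4.** *For any $L$ and any anchors, $L_\infty(K_0,F_0)\subseteq L$.*

*Proof.* On the full table, if $C\subseteq C_L(u)$ and $C\sqsubseteq S$, then $u\in\mathrm{cl}(S)$. Under the first clause, this is because $u\in(C\cap F_0)'\subseteq S$. Under the second, every context accepting $S$ lies in $(S\cap K_0)'\subseteq C$, and so accepts $u$.

We prove $\phi_\infty(w)\subseteq C_L(w)$ by induction, the base case being trivial. Let $f\in\phi_\infty(u)\bullet\phi_\infty(v)$, let $T=T(f,\phi_\infty(v))$, and let $X$ be the closed set of strings that $f$ accepts. For $x\in T$ we have $xY(f,x)\subseteq X$ and $v\in\mathrm{cl}(Y(f,x))$, so $xv\in X$ by (1). Thus $Tv\subseteq X$. Since $u\in\mathrm{cl}(T)$, we get $uv\in X$.

Consequently $\phi_\infty(w)\sqsubseteq L$ implies $w\in\mathrm{cl}(L)=L$. $\square$

## 5 Weak generative power

Call finite anchors *adequate* if $L_\infty(K_0,F_0)=L$. By Lemmas 2 and 4, adequate anchors remain so when they are enlarged. Let $\mathcal L_{\rm TLG}$ be the class of languages that have adequate anchors. Recall that $L\in\mathcal L_{\rm DLG}$ if, for some finite $F$, the extent test with $K=\Sigma^*$ defines $L$.

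**Lemma 5.** *Let a CFG with rules of the forms $A\to BE$ and $A\to a$ have an interpretation in $L$. Suppose that each $X_A$ has a kernel within $K_0$ or a context set within $F_0$. Then in every TLG for $L$ with these anchors, $A\Rightarrow^*u$ implies $\phi(u)\sqsubseteq K\cap X_A$. The same holds in the mirror grammar if each $X_A$ has a kernel within $K$.*

*Proof.* We show by induction on the derivation that $\phi(u)$ contains every $f\in F$ that accepts $X_A$.

This implies the stated conclusion. If $X_A$ has the kernel $S\subseteq K_0$, then every member of $S'$ accepts $X_A$, so $(X_A\cap K_0)'\subseteq S'\subseteq\phi(u)$. If $X_A$ has the context set $C\subseteq F_0$, then $C\subseteq\phi(u)$, so $(\phi(u)\cap F_0)'\subseteq C'=K\cap X_A$. For the mirror grammar, use the first argument with $K$ in place of $K_0$.

For a rule $A\to a$ the claim holds because $a\in X_A$. Suppose the derivation starts with $A\to BE$, splitting $u$ as $u_1u_2$, and let $f\in F$ accept $X_A$. For $x\in K\cap X_B$ we have $Y(f,x)\supseteq K\cap X_E$, so $\phi(u_2)\sqsubseteq Y(f,x)$ by induction. Hence $T(f,\phi(u_2))\supseteq K\cap X_B$. By induction again, $f\in\phi(u_1)\bullet\phi(u_2)$. $\square$

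**Theorem 1.** *The class $\mathcal L_{\rm TLG}$ contains:*

1. *every language in $\mathcal L_{\rm DLG}$;*
2. *every $L$ such that $L\setminus\{\lambda\}$ has a grammar in Chomsky normal form, with an interpretation in $L$ in which each set has a finite kernel or a finite context set;*
3. *every language with the finite kernel property;*
4. *a language that is neither context-free nor in $\mathcal L_{\rm DLG}$.*

*Proof.* By Lemma 4 we need only find anchors for which all of $L$ is generated.

(1) On the full table, the first clause of Definition 2 looks only at $C\cap F_0$. Used alone, it defines the DLG limit language for $F_0$. By Lemma 1, adding the second clause loses nothing.

(2) Lemma 5 handles the nonempty strings. If $\lambda\in L$, then $(K_0\cap D)'\subseteq\{\lambda\}'$, so $\lambda$ is generated too.

(3) Convert the grammar to Chomsky normal form. Give the nonterminal introduced for a letter $a$ the kernel $\{a\}$. Give a nonterminal introduced for a sequence of symbols the concatenation of their kernels. By (1) we still have an interpretation. Removing $\lambda$-rules and unit rules only composes valid inclusions. Now apply part 2.

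(4) Let $L_1=\{a^nb:n>0\}\cup\{a^nc^m:m>n>0\}$, a language taken from Clark et al. (2008). For $v\in\{0,1,2\}^+$ and $i=1,2$, put $\delta_i(v)=|v|_i-|v|_0$, where $|v|_i$ counts occurrences of the digit $i$. Let $A_{i,j}=\{v:\delta_i(v)=j\}$, and define

$$L=L_1\ \cup\ p_1A_{1,0}\ \cup\ p_2A_{2,0}\ \cup\ q(A_{1,0}\cap A_{2,0}).$$

Intersecting with $q0^*1^*2^*$ shows that $L$ is not context-free.

The argument that Clark (2010) gives for $L_1$ shows that $L\notin\mathcal L_{\rm DLG}$. In detail, take the extent test with $K=\Sigma^*$ and $F$ finite. The contexts accepting $b$ have the form $(a^i,\lambda)$ with $i>0$, so $c^m\in\phi(b)'$ for some large $m$. Induction on $n$ gives $a^n\in\phi(a^n)'$ and $a^nc^m\in\phi(a^nb)'$. Since $a^mc^m\notin L$, the sentence $a^mb$ is not generated.

It remains to find anchors. The rules $B\to aB\mid ab$ and $E\to aEc\mid Ec\mid acc$, with both nonterminals initial, generate $L_1$. The contexts accepting $ab$ are the $(a^i,\lambda)$, and those accepting $acc$ are the $(a^i,c^j)$ with $j\ge i$. So the kernels $\{ab\}$ and $\{acc\}$ give an interpretation in $L$, and $L_1$ is generated as in part 3.

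For $j\in\{-1,0,1\}$, let $S_{i,j}$ consist of two members of $A_{i,j}$ that differ in $\delta_{3-i}$. A context accepting both must begin with $p_i$, and then it accepts all of $A_{i,j}$. So $S_{i,j}$ is a kernel for $\mathrm{cl}(A_{i,j})$.

Partial sums of $\delta_i$ move in steps of at most one. Hence each member of $A_{i,j}$ of length at least two lies in some $A_{i,j_1}A_{i,j_2}$, with $j_1,j_2\in\{-1,0,1\}$ and $j_1+j_2=j$. This gives a binary grammar for these sets, interpreted by their closures.

Put all the $S_{i,j}$ and $p_iS_{i,0}$ in $K_0$. By Lemma 5, $\phi(v)\sqsubseteq K\cap\mathrm{cl}(A_{i,0})$ for $v\in A_{i,0}$. Any $f\in(K_0\cap D)'$ accepts $p_iS_{i,0}$, and hence $p_i\,\mathrm{cl}(A_{i,0})$. Therefore $p_i\in T(f,\phi(v))$ whenever $v\in A_{i,0}$.

Now $\phi(p_i)\sqsubseteq\{p_i\}$, and $\phi(q)\sqsubseteq\{p_1,p_2\}$ because every context accepting both $p_1$ and $p_2$ accepts $q$. So $(K_0\cap D)'\subseteq\phi(w)$ for every $w\in L\setminus L_1$, as required. $\square$

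Parts 3 and 4 use only the second clause of the test. For these languages there is thus a finite $K$ such that the mirror grammar generates all of $L$, whatever $F$ may be. We say that such a $K$ *covers* $L$.

## 6 Learning Model

We use the same model as Clark (2010), a variant of that of Gold (1967). The learner receives an enumeration $w_1,w_2,\dots$ of $L$ and may ask membership queries. After each example it outputs a grammar. It *identifies $L$ in the limit* if, on every enumeration, the output is eventually constant and defines $L$. It has *polynomial update time* if step $i$ takes time polynomial in $i$ and the length of the longest example so far.

Polynomial update time can be achieved trivially by postponing work (Pitt, 1989). Our learner postpones nothing: at each step it checks its hypothesis against the whole current table. In Section 8 we also bound the total work needed to find the contexts of a mirror grammar.

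## 7 Learning Algorithm

The witnesses of Lemma 3 need not occur in any sentence. We therefore add to the data, at step $i$, the $i$th string $s_i$ of $\Sigma^*$ in length-lexicographic order. The algorithm printed in Clark (2010) also needs some such addition. On $L=\{\lambda,a\}$ over $\{a\}$, its exemplars are always $\lambda$ and $a$, its lattice has one element, and its hypothesis is always $a^*$.

**Algorithm 1: TLG learning algorithm**

```
K₀ ← Σ ∪ {λ};  F₀ ← {(λ,λ)};  W ← K₀
G ← ⟨K₀, K₀, L ∩ K₀K₀, F₀, F₀⟩
for i = 1, 2, ... do
    W ← W ∪ {wᵢ, sᵢ}
    K ← Sub(W);  F ← Con(W);  D ← L ∩ (F ⊙ KK)
    if L(G) ∩ (F ⊙ KK) ≠ D then
        G ← ⟨K₀, K, D, F, F₀⟩                      (rebuild)
        if D ⊈ L(G) then
            K₀ ← K;  F₀ ← F
            G ← ⟨K₀, K, D, F, F₀⟩
    output G
```

**Lemma 6.** *Algorithm 1 has polynomial update time.*

*Proof.* Since $|s_i|\le i$, the sets $K$, $F$ and $F\odot KK$ have polynomially many members, each of polynomial length. Every string of $F\odot KK$ is queried once and parsed at most twice. $\square$

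**Lemma 7.** *If $L\in\mathcal L_{\rm TLG}$, the anchors change only finitely often.*

*Proof.* By Lemma 2, $L(G)\supseteq L_\infty(K_0,F_0)$ at all times, so adequate anchors are never changed. From some step on, $K$ and $F$ contain adequate anchors. Any change after that step makes the anchors adequate, and is the last. $\square$

**Theorem 2.** *Algorithm 1 identifies every language of $\mathcal L_{\rm TLG}$ in the limit, with polynomial update time.*

*Proof.* Suppose that $G$ is rebuilt infinitely often. By Lemmas 7 and 3, every sufficiently late rebuild defines $L_\infty(K_0,F_0)$ for the final anchors. These rebuilds satisfy $D\subseteq L(G)$, since the anchors do not change. The sets $D$ exhaust $L$, so $L\subseteq L_\infty(K_0,F_0)$. By Lemma 4, a late rebuild then defines $L$ exactly, and is never replaced. This is a contradiction.

So there is a final $G$. It agrees with $L$ on all later sets $F\odot KK$, and these exhaust $\Sigma^*$. $\square$

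## 8 How many contexts?

We now fix $K$ and consider mirror grammars. The *trace* of a context $g$ is

$$\mathrm{tr}(g)=\{z\in KK: g\odot z\in L\}.$$

Let $t$ be the number of distinct traces. A table is *complete* for $L$ if every trace is the trace of a member of $F$. It is *sufficient* for $L$ if every trace is an intersection of traces of members of $F$, the empty intersection being $KK$.

### 8.1 Complete tables

**Lemma 8.** *Let $G$ be a mirror grammar and let $w\in L(G)\setminus L$. With membership queries we can find, in polynomial time, a context whose trace is not that of any member of $F$. In particular, $L(G)\subseteq L$ if the table is complete.*

*Proof.* We maintain a context $g=(l,r)$, a string $u$ and a set $S\subseteq K$, such that $g$ accepts $S$, $g$ does not accept $u$, and $S'\subseteq\phi(u)$. We start with $(\lambda,\lambda)$, $w$ and $K\cap D$.

If the trace of $g$ is new, we stop. Otherwise some $f\in F$ has the same trace, and $f\in S'\subseteq\phi(u)$. We cannot have $|u|\le1$, since $f$, and hence $g$, would accept $u$. So there is a split $u=u_1u_2$ with $T'\subseteq\phi(u_1)$, where $T=T(f,\phi(u_2))$.

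If $lxu_2r\notin L$ for some $x\in T$, we continue with $(lx,r)$, $u_2$ and $Y(f,x)$. If not, we continue with $(l,u_2r)$, $u_1$ and $T$. In both cases the invariant holds and the string is shorter. The context grows by at most one exemplar or one piece of $w$ at each step. $\square$

An equivalence query (Angluin, 1987) either confirms a grammar or returns a string on which it is wrong.

**Theorem 3.** *Given a $K$ that covers $L$, a mirror grammar for $L$ can be found with membership queries and at most $t$ equivalence queries. The total time is polynomial in $t$, the total length of $K$, and the length of the longest counterexample.*

*Proof.* Start with $F=\{(\lambda,\lambda)\}$. Since $K$ covers $L$, every counterexample lies in $L(G)\setminus L$. Lemma 8 turns it into a context with a new trace, which we add to $F$. $\square$

### 8.2 Sufficient tables

Theorem 3 does not depend on the sizes of the kernels, or on the size of the lattice. But $t$ may be exponential in $|K|$, and a learner that wrote out all its rules would not need a complete table.

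To see this, let $[S]=\bigcap_{f\in S'}\mathrm{tr}(f)$ for $S\subseteq K$. The *kernel grammar* $\Gamma$ of a table has all subsets of $K$ as nonterminals, the start symbol $K\cap D$, and the rules

$$S\to S_1S_2\ \text{ if } S_1S_2\subseteq[S],\qquad S\to a\ \text{ if } a\in[S]\cap\Sigma.$$

This is essentially the primal hypothesis of Yoshinaka (2011) with the size bound removed. Note that whatever $S$ derives, any superset of $S$ derives too. On a sufficient table $[S]\subseteq\mathrm{cl}(S)$, because any trace containing $S$ is an intersection of traces of members of $S'$. So all the rules of $\Gamma$ are already valid.

Can we have the benefit of $\Gamma$ on such tables without writing it out?

**Definition 3.** A *lazy parser* takes a table and a nonempty string $w$. It must accept if $\Gamma$ generates $w$. It must reject if the table is a sufficient table for some language that does not contain $w$.

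The parser is free to generalise beyond $\Gamma$, by any formalism at all, as long as it is sound. The induction of Lemma 5 shows that $S\Rightarrow^*u$ in $\Gamma$ implies $S'\subseteq\phi(u)$ in the mirror grammar. So with "complete" in place of "sufficient", mirror grammars meet the definition in polynomial time.

**Lemma 9.** *There is a lazy parser that runs in time $|K|^{\log n}\,n^{3\log n}\,(sn)^{O(1)}$, on tables of size $s$ and strings of length $n$.*

*Proof.* We define procedures $P_h(w,S)$, where $P_{-1}$ always fails. Let $h\ge0$, let $w=a_1\cdots a_n$, and write $w_{ij}=a_{i+1}\cdots a_j$. Put $U_{0n}=S$. For the other spans $i<j$, in decreasing order of length, let $U_{ij}$ consist of those $x\in K$ for which

* $P_{h-1}(w_{jk},\{y\in K: xy\in[U_{ik}]\})$ succeeds for some $k>j$, or
* $P_{h-1}(w_{ki},\{y\in K: yx\in[U_{kj}]\})$ succeeds for some $k<i$.

The call succeeds if $a_j\in[U_{j-1,j}]$ for some $j$. The parser runs $P_{\lfloor\log n\rfloor}(w,K\cap D)$. Each call makes at most $|K|n^3$ recursive calls, which gives the time bound.

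On a sufficient table, success of $P_h(w,S)$ implies $w\in\mathrm{cl}(S)$. We use induction on $h$, and within it prove $w_{0i}U_{ij}w_{jn}\subseteq\mathrm{cl}(S)$ by descending induction on span length. Suppose $x$ enters $U_{ij}$ by the first clause, and let $Y$ be the set passed in that call. Then $w_{jk}\in\mathrm{cl}(Y)$ and $xY\subseteq\mathrm{cl}(U_{ik})$. By (1), $xw_{jk}\in\mathrm{cl}(U_{ik})$, and by (1) again, $w_{0i}xw_{jn}\in\mathrm{cl}(S)$. The second clause is symmetric. On success $a_j\in\mathrm{cl}(U_{j-1,j})$, so $w\in\mathrm{cl}(S)$. Since $\mathrm{cl}(K\cap D)\subseteq L$, the parser rejects when it must.

Conversely, if $S\Rightarrow^*w$ in $\Gamma$ and $|w|<2^{h+1}$, then $P_h(w,S)$ succeeds. Again we use induction on $h$. Follow a heavy path (Sleator and Tarjan, 1983) down the derivation tree, always moving to a child whose yield is at least as long as its sibling's. The siblings have yields shorter than $2^h$; for $h=0$ there are none.

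We claim that a node on this path with span $(i,j)$ has its label contained in $U_{ij}$. This is true at the root. Suppose it holds at a node with span $(i,k)$ and rule $S_0\to S_1S_2$, and that the path goes left, to the span $(i,j)$. For $x\in S_1$, the set passed in the first clause contains $S_2$, so it derives $w_{jk}$ and the call succeeds. Thus $S_1\subseteq U_{ij}$. The other direction is symmetric. At the end of the path we obtain $a_j\in[U_{j-1,j}]$. $\square$

The lower bound combines two old ideas. One is to split the variables of a formula into blocks, as in Pătraşcu and Williams (2010). The other is that any order of evaluating a complete binary tree must at some point hold many intermediate values (Paterson and Hewitt, 1970). The alphabet is part of the table.

**Lemma 10.** *Let $\Phi$ be a CNF formula with $m$ variables and $M\ge1$ clauses, and let $h\ge2$. We can construct a table with $|K|\le2^{m/h+O(h)}M$, and a string $w$ of length $2^h$, such that every lazy parser accepts $w$ exactly when $\Phi$ is satisfiable. The construction takes time polynomial in $|K|$ and $m$, with an exponent independent of $h$.*

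*Proof.* Divide the variables into blocks $1,\dots,h$, each of size at most $\lceil m/h\rceil$. A *label* is either a pair $(i,\alpha)$, where $\alpha$ is an assignment to block $i$, or a pair $(I,c)$, where $I\subseteq\{1,\dots,h\}$ and $c$ is a clause.

Take the complete binary tree with $2^h$ leaves. The letters are a marker $\#$, the leaves, and the pairs $\langle v,\ell\rangle$ of an internal node and a label. Let $K=\Sigma\cup\{\lambda\}$, and let $w$ list the leaves from left to right.

For a clause $c$ and a letter $x$, define a set of blocks $I_c(x)$. It is $\{i\}$ if $x$ has a label $(i,\alpha)$ and $\alpha$ makes no literal of $c$ true. It is $I$ if $x$ has the label $(I,c)$. In all other cases it is empty.

Each $z\in KK$ has some *challenges*, which are sets of letters. If $z=xy$, where $x$ and $y$ sit at the left and right children of a node $v$, its challenges are

* for each block $i$, the set of all letters $\langle v,(i,\alpha)\rangle$;
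* for each clause $c$, the singleton $\{\langle v,(I_c(x)\cup I_c(y),c)\rangle\}$.

Every other $z$ has $\emptyset$ as its only challenge. List the pairs of a string and one of its challenges as $(z_j,R_j)$, for $j=1,2,\dots$. There are at most $|K|^2(h+M)$ of them. Let $F$ consist of $(\lambda,\lambda)$ and the contexts $f_j=(\#^{3j},\lambda)$.

A *cut word* is a string whose letters sit, from left to right, at a set of nodes meeting every root-to-leaf path exactly once. It is *refuted* if, for some $c$, the sets $I_c(x)$ of its letters cover all $h$ blocks. It is *open* if it contains a leaf, and its non-leaf letters all carry assignments, to pairwise distinct blocks. Thus $w$ is open.

Let $N_0$ consist of the refuted cut words and the strings $\#^{3j}z$ with $z\in\{z_j\}\cup R_j$. Let $N_1$ be $N_0$ together with the open cut words. An open word has at least three letters and no $\#$, so it lies outside $F\odot KK$. Hence $\Sigma^*\setminus N_0$ and $\Sigma^*\setminus N_1$ have the same table. This is the table we construct, and it can be written down in the time stated. Since the length of $\#^{3j}z$ determines $j$,

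$$\mathrm{tr}(f_j)=KK\setminus(\{z_j\}\cup R_j).$$

*Sufficiency.* Consider the following property of a set $N\in\{N_0,N_1\}$:

> $(*)$ If $z\in KK$ and $lzr\in N$, then $z$ has a challenge $R$ with $lRr\subseteq N$.

It implies that the table is sufficient for $\Sigma^*\setminus N$. For if $z\notin\mathrm{tr}((l,r))$, take $j$ with $(z_j,R_j)=(z,R)$. Then $\mathrm{tr}(f_j)$ contains $\mathrm{tr}((l,r))$ and omits $z$.

Property $(*)$ is trivial unless $z=xy$ is a pair of siblings, with parent $v$ say. If $lzr$ is one of the marked strings for the index $j$, then $l=\#^{3j}$, $z=z_j$ and $r=\lambda$, and we take $R_j$. If $lzr$ is refuted through the clause $c$, the challenge for $c$ keeps it refuted. So $N_0$ always has property $(*)$.

*Unsatisfiable formulas.* We show that $N_1$ also has property $(*)$. A cut word that carries assignments to all $h$ blocks is refuted, because together they falsify some clause. So an open word $lxyr$ that is not refuted lacks some block $i$. Take the challenge for $i$, and replace $xy$ by any of its letters. The result is a cut word whose non-leaf letters again carry assignments to distinct blocks.

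If the result contains a leaf, it is open. If not, then $x$ and $y$ were the last leaves. The word has a letter at $v$, and at least one in each of the $h-1$ subtrees hanging off the path from the root to $v$. It therefore carries assignments to all $h$ blocks, and is refuted.

So the table is sufficient for $\Sigma^*\setminus N_1$. This language omits $w$, and the parser must reject.

*Satisfiable formulas.* Let $\alpha_1,\dots,\alpha_h$ satisfy $\Phi$. Let $J_c$ be the set of $i$ such that $\alpha_i$ makes no literal of $c$ true; it is never the set of all blocks. Put $S_v=\{v\}$ for a leaf $v$. For an internal node put

$$S_v=\{\langle v,(i,\alpha_i)\rangle:1\le i\le h\}\ \cup\ \{\langle v,(I,c)\rangle: c\text{ a clause},\ I\subseteq J_c\}.$$

Every letter $x$ in these sets has $I_c(x)\subseteq J_c$ for all $c$. So no word made of such letters is refuted.

Let $v$ have children $v_0,v_1$, and let $x\in S_{v_0}$ and $y\in S_{v_1}$. Then $(\lambda,\lambda)$ accepts $xy$. Also, every challenge of $xy$ meets $S_v$, so any $f_j$ that fails to accept $xy$ fails to accept $S_v$. Hence $xy\in[S_v]$, and $S_v\to S_{v_0}S_{v_1}$ is a rule of $\Gamma$.

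The set at the root therefore derives $w$, and it is contained in $K\cap D$. So $\Gamma$ generates $w$, and the parser must accept. $\square$

We use two standard hypotheses (Impagliazzo and Paturi, 2001). The Exponential Time Hypothesis (ETH) implies that CNF satisfiability cannot be decided in time $2^{o(m)}M^{O(1)}$. Its strong form (SETH) excludes time $2^{(1-\delta)m}M^{O(1)}$ for every $\delta>0$.

**Theorem 4.** *Lazy parsing is possible in time $n^{O(\log n)}\,|K|^{\log n}\,s^{O(1)}$. Under ETH it is not possible in polynomial time. Under SETH it is not possible in time $\gamma(n)\,|K|^{(1-\varepsilon)\log n}\,s^{O(1)}$, for any function $\gamma$ and any $0<\varepsilon<1$.*

*Proof.* The first claim is Lemma 9. For the second, apply Lemma 10 with $h=\lceil\sqrt m\rceil$. A polynomial parser would decide satisfiability in time $2^{O(\sqrt m)}M^{O(1)}$.

For the third, keep $h$ constant, so that $\gamma(2^h)$ is constant too. Up to a polynomial in $m$, construction and parsing take time $O(|K|^{(1-\varepsilon)h+d})$, where $d$ does not depend on $h$. This is $O(2^{(1-\varepsilon+d/h)m}M^{h+d})$. Taking $h\ge2d/\varepsilon$ contradicts SETH. $\square$

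## 9 Conclusion

The table of a distributional lattice grammar defines a second grammar, obtained by comparing concepts through their contexts. It does for kernels what a DLG does for context sets: it handles exponentially many categories in polynomial time, and gains context-sensitive power in doing so. The two comparisons can share a chart, and one learner then covers primal, dual and mixed grammars with names of any size.

We have not proved a polynomial bound on the data in terms of the size of a target grammar. Theorem 3 counts traces, which can be numerous. Theorem 4 explains why some such cost is to be expected. On a table that only refutes the false rules, no polynomial parser can do the work of the kernel grammar unless ETH fails. Whether this remains true over a fixed alphabet is open.

## References

D. Angluin. 1987. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106.

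R. Arens. 1951. The adjoint of a bilinear operation. *Proceedings of the American Mathematical Society*, 2:839–848.

A. Clark. 2009. A learnable representation for syntax using residuated lattices. In *Proceedings of the 14th Conference on Formal Grammar*.

A. Clark. 2010. Efficient, correct, unsupervised learning of context-sensitive languages. In *Proceedings of CoNLL*, pages 28–37.

A. Clark, R. Eyraud, and A. Habrard. 2008. A polynomial algorithm for the inference of context free languages. In *Proceedings of ICGI*, pages 29–42.

E. M. Gold. 1967. Language identification in the limit. *Information and Control*, 10(5):447–474.

R. Impagliazzo and R. Paturi. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375.

M. Kanazawa and R. Yoshinaka. 2017. The strong, weak, and very weak finite context and kernel properties. In *Proceedings of LATA*, LNCS 10168, pages 77–88.

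M. Kanazawa and R. Yoshinaka. 2021. A hierarchy of context-free languages learnable from positive data and membership queries. In *Proceedings of ICGI*, PMLR 153, pages 18–31.

M. Kanazawa and R. Yoshinaka. 2023. Extending distributional learning from positive data and membership queries. In *Proceedings of ICGI*, PMLR 217, pages 8–22.

M. S. Paterson and C. E. Hewitt. 1970. Comparative schematology. In *Record of the Project MAC Conference on Concurrent Systems and Parallel Computation*, pages 119–127.

M. Pătraşcu and R. Williams. 2010. On the possibility of faster SAT algorithms. In *Proceedings of SODA*, pages 1065–1075.

L. Pitt. 1989. Inductive inference, DFAs, and computational complexity. In *Analogical and Inductive Inference*, LNAI 397, pages 18–44.

I. A. Sag, G. Gazdar, T. Wasow, and S. Weisler. 1985. Coordination and how to distinguish categories. *Natural Language and Linguistic Theory*, 3:117–171.

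D. D. Sleator and R. E. Tarjan. 1983. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391.

R. Yoshinaka. 2011. Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In *Developments in Language Theory*, pages 429–440.

R. Yoshinaka. 2012. Integration of the dual approaches in the distributional learning of context-free grammars. In *Proceedings of LATA*, LNCS 7183, pages 538–550.

R. Yoshinaka. 2019. Distributional learning of conjunctive grammars and contextual binary feature grammars. *Journal of Computer and System Sciences*, 104:359–374.
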